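# Optimal rates for estimating the $L_1$ error of the Grenander estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groeneboom, Hooghiemstra and Lopuhaä (1999) located the $L_1$ error of the Grenander estimator up to a normal fluctuation of order $n^{-1/2}$. We ask how far this can be improved if the centering may depend on the sample. The densities considered are supported on $[0,1]$, are bounded away from zero, decrease at a rate bounded away from zero, and lie in a known Hölder ball of order $\beta$. For $\beta>5/4$ the minimax rate is $n^{-2/3+1/(4\beta+1)}$. In particular, with two derivatives the normal fluctuation can be recovered from the data, and the best possible remainder is $n^{-5/9}$. The same formula gives the optimal exponent for all $\beta\ge1.054$. As $\beta\downarrow1$ the optimal exponent passes through infinitely many regimes and tends to $4/9$. For $\beta<1$ it drops to $1/3$, the exponent of the error itself.

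*AMS subject classifications.* Primary 62G07, 62C20; secondary 62G20, 60J65.

*Key words and phrases.* Chernoff's distribution, concave majorant, $L_1$-norm, loss estimation, minimax lower bound, moment matching, monotone density.

## 1 Introduction

Consider a sample $X_1,\dots,X_n$ from a decreasing density $f$ on $[0,1]$, with distribution function $F$ and empirical distribution function $F_n$. Write $\hat F_n$ for the least concave majorant of $F_n$ and $\hat f_n$ for its left derivative, the Grenander estimator. Its $L_1$ error is
$$L_n=\|\hat f_n-f\|_1 .$$
Let $W$ be two-sided Brownian motion, let $V$ be the location of the maximum of $W(u)-u^2$, and let $p$ be the density of $V$ (Chernoff's density).

Asymptotic normality of $L_n$ was announced in Groeneboom (1985) and proved in Groeneboom, Hooghiemstra and Lopuhaä (1999), referred to below as GHL. If $f(1)>0$, $f'$ is bounded away from zero and $f''$ is bounded, then
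$$\sqrt n\,\bigl(L_n-\mu n^{-1/3}\bigr)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \mu=E|V|\int_0^1|4ff'|^{1/3},\tag{1.1}$$
where $\sigma^2$ does not depend on $f$. Kulikov and Lopuhaä (2005) treated other $L_k$ errors. Durot (2007) showed that it is enough for $f'$ to be Hölder of order greater than $3/4$. Kosorok (2008) used a smoothed bootstrap to base inference on (1.1).

These results concern the distribution of $L_n$, and they leave its realized value uncertain to order $n^{-1/2}$. To do better, one has to replace $\mu n^{-1/3}$ by a statistic. This is loss estimation in the sense of Johnstone (1988). Minimax rates for loss estimation in sparse regression were found by Cai and Guo (2018). We know of no earlier statistic that comes within $o_p(n^{-1/2})$ of $L_n$, and of no earlier lower bound for this problem.

Fix $M\ge4$. For $\beta>0$, let $\ell$ be the largest integer strictly less than $\beta$, and let $\mathcal F_\beta$ be the class of densities on $[0,1]$ that satisfy

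- (B1) $1/M\le f\le M$;
- (B2) $f(s)-f(t)\ge(t-s)/M$ for $s<t$;
- (B3) $f$ has $\ell$ derivatives, bounded by $M$ in absolute value, and $|f^{(\ell)}(s)-f^{(\ell)}(t)|\le M|s-t|^{\beta-\ell}$.

Every density covered by GHL belongs to $\mathcal F_2$ for some $M$. We call a sequence $r_n$ *attainable* if there are statistics $T_n$, which may depend on $\beta$ and $M$, such that $T_n-L_n=O_p(r_n)$ uniformly over $\mathcal F_\beta$. We call it a *lower bound* if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{f\in\mathcal F_\beta}P_f\{|T_n-L_n|\ge cr_n\}>0 .$$
For $\beta>1$ and $k=2,4,6,\dots$, define
$$\gamma_k(\beta)=\frac{1+e_k}3,\qquad e_k=\frac{k\{k(\beta-1)+1\}}{k(2\beta+1)-1}.\tag{1.2}$$
In particular, $\gamma_2(\beta)=\frac23-\frac1{4\beta+1}$.

**Theorem 1.1 (Main theorem).**

*(i) If $\beta>5/4$, then $n^{-2/3+1/(4\beta+1)}$ is both attainable and a lower bound.*

*(ii) Let $1<\beta\le5/4$, and let $\gamma$ be the minimum of $\gamma_k(\beta)$ over even $k\ge2$. Then $n^{-\gamma+\kappa}$ is attainable for every $\kappa>0$. Moreover, $n^{-\gamma_k(\beta)}$ is a lower bound for every even $k$ with $p^{(k-2)}(0)\ne0$. This condition holds for $k=2$ and for infinitely many other $k$.*

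*(iii) If $0<\beta<1$, then $n^{-1/3-\kappa}$ is a lower bound for every $\kappa>0$.*

By Birgé (1989), $EL_n=O(n^{-1/3})$ uniformly over decreasing densities on $[0,1]$ bounded by $M$. So in case (iii) no statistic improves on $T_n=0$ by a power of $n$. The lower bounds use only infinitely differentiable densities, each of which satisfies the conditions of GHL.

**Corollary 1.1.** *A rate $o(n^{-1/2})$ is attainable if and only if $\beta>5/4$. The exponent $\gamma^*(\beta)=\sup\{\gamma: n^{-\gamma}\text{ is attainable}\}$ satisfies*
$$\gamma^*(\beta)=\tfrac13\quad(\beta<1),\qquad \lim_{\beta\downarrow1}\gamma^*(\beta)=\tfrac49,\qquad \gamma^*(\beta)=\tfrac23-\tfrac1{4\beta+1}\quad\Bigl(\beta\ge\tfrac{7+\sqrt{97}}{16}=1.0530\ldots\Bigr).$$
*For infinitely many even $k$, we have $\gamma^*=\gamma_k$ on a nonempty open interval.*

We do not determine $\gamma^*(1)$. We also do not know whether every even derivative of $p$ at zero is nonzero. If so, the exponents in (ii) match for every $\beta\in(1,5/4]$.

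Under the conditions of GHL, part (i) gives $L_n=T_n+O_p(n^{-5/9})$. This has a consequence for confidence balls. Suppose that an $L_1$ ball around $\hat f_n$ has a data-dependent radius $\mu n^{-1/3}+zn^{-1/2}+o_p(n^{-1/2})$, with $z>0$. Comparing $T_n$ with this radius reveals, with probability tending to one, whether the ball contains $f$.

The statistic in (i) is simply $T_n=\|\hat f_n-\tilde f_n\|_1$, where $\tilde f_n$ is a kernel estimator computed from the same sample. The kernel is constant near zero and satisfies
$$\int K^2=2K(0).\tag{1.3}$$
Subtracting the noise of such an estimator removes as much Gaussian noise from $\hat f_n(t)$ as it adds, so the distribution is almost unchanged. For $\beta=2$ the bandwidth is $n^{-2/9}$. Away from the endpoints one can then take $K=1$ on $|x|\le\frac34$ and $K=-1$ on $\frac34<|x|\le1$.

Section 2 studies the local error in a Gaussian model. Section 3 transfers the results to the sample. It uses the coupling of Brownian bridge and Brownian motion from GHL, but with a remainder well below $n^{-1/2}$. Section 4 contains the upper bounds. For (ii) we combine a Wiener chaos expansion with multiresolution $U$-statistics, in the spirit of Bickel and Ritov (1988) and Kerkyacharian and Picard (1996). Section 5 contains the lower bounds. They use random perturbations as in Ingster (1987), and priors with matching moments as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

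## 2 Localization

In Sections 2–4 we assume $\beta>1$. Put
$$\varepsilon=n^{-1/3},\qquad R=\lceil\log n\rceil,\qquad a=\varepsilon^{(\beta\wedge2)-1},\qquad \mathcal T=[R\varepsilon,1-R\varepsilon].$$
Let $I_t(r)=[t-r\varepsilon,t+r\varepsilon]$ and $I_t=I_t(R)$. All estimates are for large $n$, and are uniform in the densities and in $t$. We write $x_n\preceq y_n$ if $x_n=O(n^\kappa y_n)$ for every $\kappa>0$. A quantity is *negligible* if it is smaller than every power of $n^{-1}$.

Let $f,v\in\mathcal F_\beta$ with $\|f-v\|_\infty\le\varepsilon$. By *model $(f,v)$* we mean the process
$$Y(t)=F(t)+N(t),\qquad N(t)=n^{-1/2}\int_0^t\sqrt v\,dW,\qquad t\in[0,1].$$
Let $\hat f^Y$ be the left derivative of its concave majorant, and put $D_\infty=(\hat f^Y-f)/\varepsilon$. For $t\in\mathcal T$ and $0<r\le R$, define $D_r(t)$ in the same way from the majorant of $Y$ on $I_t(r)$. We write $D(t)=D_R(t)$.

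A time change and the time inversion of Brownian motion give
$$P\Bigl\{\sup_{s:\,|s-u|\ge d}\frac{|N(s)-N(u)|}{|s-u|}\ge y\Bigr\}\le Ce^{-cndy^2}.\tag{2.1}$$
By (B2), $F(s)-F(s_0)-f(s_0)(s-s_0)\le-(s-s_0)^2/(2M)$. So if $s^*$ maximizes $Y(s)-f(s_0)s$ over an interval containing $s_0$, then (2.1) yields
$$P\{|s^*-s_0|\ge r\varepsilon\}\le Ce^{-cr^3}.\tag{2.2}$$
The next lemma collects standard consequences; compare GHL and Durot (2007).

**Lemma 2.1.** *(i) For $t\in\mathcal T$ we have $P\{|D(t)|>x\}\le Ce^{-cx^2}$. For $t\in(0,1)$ we have $ED_\infty(t)^2\le C+C\varepsilon/\{t\wedge(1-t)\}$.*

*(ii) For $t\in\mathcal T$ and $0<r\le R$, we have $P\{D_r(t)\ne D_\infty(t)\}\le Ce^{-cr^3}$.*

**Proof:** ad (i). The left slope of a majorant at $t$ equals
$$\inf_{u<t}\,\sup_{s\ge t}\frac{Y(s)-Y(u)}{s-u}.$$
Let $d=\varepsilon\wedge t\wedge(1-t)$. Take $u=t-d$ for an upper bound and $s=t+d$ for a lower bound, and apply (2.1).

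ad (ii). Apply (2.2) with $s_0=t\pm r\varepsilon/2$. Outside an event of probability $Ce^{-cr^3}$, the global majorant touches $Y$ in both $(t-r\varepsilon,t)$ and $(t,t+r\varepsilon)$. The two majorants agree between these points of contact. □

**Lemma 2.2.** *For $\theta\ge0$, let $\Lambda_\theta$ be the slope at zero of the concave majorant of $W(u)-u^2/2-\theta|u|$. Then $\Lambda_\theta$ has a density that extends to an entire function. On the real line, this density and all its derivatives vanish at infinity.*

**Proof:** The proof of Lemma 2.1(ii) uses only the strong concavity of the drift. Hence restricting the process to $[-r,r]$ changes the slope with probability at most $Ce^{-cr^3}$. The restricted slope is $\{W(r)-W(-r)\}/(2r)$ plus a function of an independent Brownian bridge. Therefore
$$|Ee^{iz\Lambda_\theta}|\le e^{-z^2/(4r)}+Ce^{-cr^3}.$$
The choice $r=|z|^{1/2}$ gives the bound $Ce^{-c|z|^{3/2}}$, and Fourier inversion finishes the proof. □

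Since $\Lambda_0\stackrel d=4^{1/3}V$, the lemma applies to $p$. (An explicit formula for $p$ is in Groeneboom (1989).) The density $p$ is even, and it is log-concave by Balabdaoui and Wellner (2014), so $p(0)>0$. It is entire and is not a polynomial, so $p^{(k-2)}(0)\ne0$ for infinitely many even $k$.

For $t\in\mathcal T$, define
$$G_t(x)=P\{D(t)\le x\},\qquad \psi_t(x)=E|D(t)-x|,\qquad c_t=|4f(t)f'(t)|^{1/3}.$$

**Lemma 2.3.** *(i) We have $D(t)=D'(t)+\zeta_t$, where*
$$\zeta_t=\varepsilon^{1/2}\int_{I_t}v^{-1/2}\,dW\Big/\int_{I_t}v^{-1}$$
*has variance $\tau_t^2\asymp1/R$, and $D'(t)$ is a function of the increments of $W$ on $I_t$ that is independent of $\zeta_t$.*

*(ii) The functions $G_t$ in the models $(f,v)$ and $(f,f)$ differ by at most $CR^3\varepsilon$.*

*(iii) For every $j\ge0$, $\ \sup_x\bigl|(d/dx)^j\{G_t(x)-P(c_tV\le x)\}\bigr|\preceq a$.*

**Proof:** ad (i). The Gaussian process $N(s)-N(t)-\varepsilon\zeta_t(s-t)$, $s\in I_t$, is uncorrelated with $\zeta_t$. Adding a linear function to a process adds its slope to the slopes of the majorant.

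ad (ii) and (iii). First take $j=0$. For $|x|>R/(2M^3)$ all the tail probabilities involved are negligible. For smaller $|x|$, define $s_0\in I_t$ by $f(s_0)=f(t)+\varepsilon x$. Then $D(t)\ge x$ if and only if the last maximizer of $Y(s)-f(s_0)s$ on $I_t$ is at least $t$.

Use the time variable $y=\varepsilon^{-1}\int_t^sv$. By (2.2), we may restrict the maximization to $|y|\le R/M$ at negligible cost. After centering at $t$ and dividing by $\varepsilon^2$, the process is a standard Brownian motion in $y$ with drift derivative
$$\frac{f(s)-f(t)-\varepsilon x}{\varepsilon v(s)}
=\frac{f(t+\varepsilon y/f(t))-f(t)-\varepsilon x}{\varepsilon f(t)}+O(R^2\varepsilon)
=\frac{f'(t)y}{f(t)^2}-\frac x{f(t)}+O(R^2a).$$
Here we used $v(s)=f(t)+O(R\varepsilon)$ and $s-t=\varepsilon y/f(t)+O(R^2\varepsilon^2)$.

By the Cameron–Martin formula, the total variation distance between two drifted Brownian motions is at most the $L_2$ distance between their drift derivatives. The main term of the middle expression does not involve $v$, which proves (ii). For the main term of the last expression, the restriction on $y$ can again be removed at negligible cost. Brownian scaling then shows that the maximizer is nonnegative with probability $P\{c_tV\ge x\}$. This proves (iii) for $j=0$.

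By (i) and Lemma 2.2, the $m$th derivative of the difference $u$ in (iii) is $O(R^{m/2})$. The case $j\ge1$ follows from the Landau–Kolmogorov inequality $\|u^{(j)}\|_\infty\le C\|u\|_\infty^{1-j/m}\|u^{(m)}\|_\infty^{j/m}$, with $m$ arbitrarily large. □

Since $\psi_t'=2G_t-1$, we obtain for each fixed $j\ge1$
$$\|\psi_t^{(j)}\|_\infty\le C,\qquad
\begin{cases}|\psi_t^{(j)}(0)|\preceq a,& j\text{ odd},\\[2pt]
\psi_t^{(j)}(0)=2c_t^{1-j}p^{(j-2)}(0)+o(1),& j\text{ even}.\end{cases}\tag{2.3}$$
Finally, if $\Xi(t)$ is a function of the increments of $W$ on $I_t$, then independence of increments gives
$$\operatorname{var}\int_{\mathcal T}\Xi(t)\,dt\le4R\varepsilon\,\sup_tE\,\Xi(t)^2.\tag{2.4}$$

## 3 Brownian motion approximation

By Komlós, Major and Tusnády (1975), there are Brownian bridges $\mathbb B_n$ with $\|F_n-F-n^{-1/2}\mathbb B_n\circ F\|_\infty=O_p(R/n)$. Let $\xi$ be an independent $\mathcal N(0,1/n)$ variable. Then
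$$Y=(1+\xi)F+n^{-1/2}\mathbb B_n\circ F$$
follows model $(f,f)$. Because $\|\xi(F_n-F)\|_\infty=O_p(1/n)$, we have
$$\|(1+\xi)F_n-Y\|_\infty=O_p(R/n).\tag{3.1}$$

**Lemma 3.1.** $\|(1+\xi)\hat f_n-\hat f^Y\|_1=O_p(R^2\varepsilon^2)$.

**Proof:** We may assume $1+\xi>0$. Let $d$ be the left side of (3.1). The two majorants differ by at most $d$. On a linear piece of $\hat F_n$, the majorant of $Y$ minus $(1+\xi)\hat F_n$ is concave, so its total variation there is at most $4d$. It remains to show that $\hat F_n$ has $O_p(R/\varepsilon)$ vertices.

Cut $[0,1]$ into $\lceil1/\varepsilon\rceil$ equal cells. A vertex of $\hat F_n$ inside a cell is also a vertex of the majorant of $F_n$ on that cell. Suppose that the cell contains $m$ observations. If they were uniform, their spacings would be exchangeable. By Sparre Andersen (1954), the number of vertices would then be distributed as a sum of independent Bernoulli$(1/i)$ variables, $i\le m$. This sum has second moment $O(R^2)$.

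The actual likelihood ratio with respect to $m$ uniform observations has second moment at most $e^{C\varepsilon^2m}$. The expectation of this bound is $O(1)$, because $m$ is binomial with mean at most $M\varepsilon^{-2}$. By the Cauchy–Schwarz inequality, the expected number of vertices per cell is $O(R)$. □

**Theorem 3.1.** *Let $b$ be a nonrandom function with $\|b\|_\infty\le B\le1$. Then, for every $\kappa>0$,*
$$\varepsilon^{-1}\|\hat f_n-f-\varepsilon b\|_1=\int_{\mathcal T}|D(t)|\,dt+\int_{\mathcal T}\{\psi_t(b(t))-\psi_t(0)\}\,dt+O_p\bigl(n^\kappa\sqrt\varepsilon\,(B+a+\sqrt\varepsilon)\bigr).$$

**Proof:** Put $f_*=f+\varepsilon b$. Lemmas 3.1 and 2.1 give
$$(1+\xi)\varepsilon^{-1}\|\hat f_n-f_*\|_1=\int_{\mathcal T}|D-b-(\xi/\varepsilon)f_*|+O_p(R^2\varepsilon).$$
The right side is $O_p(1)$, so dropping the factor $1+\xi$ on the left costs $O_p(n^{-1/2})$.

The function $\Phi(u)=\int_{\mathcal T}(|D-b-uf_*|-|D-b|)$ is convex and vanishes at zero. Hence
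$$\sup_{|u|\le u_0}|\Phi(u)|\le|\Phi(u_0)|+|\Phi(-u_0)|.$$
Take $u_0=R\sqrt\varepsilon$, which exceeds $|\xi|/\varepsilon$ with probability tending to one. By (2.3), $|E\Phi(\pm u_0)|\preceq u_0(a+B+u_0)$. By (2.4), the standard deviations of $\Phi(\pm u_0)$ are $O(u_0\sqrt{R\varepsilon})$. So $\Phi(\xi/\varepsilon)$ can be absorbed into the remainder.

By (2.4) again, $\int_{\mathcal T}(|D-b|-|D|)$ is within $O_p(B\sqrt{R\varepsilon})$ of its expectation. That expectation is the second integral in the statement. □

## 4 Upper bounds

### 4.1 The case $\beta>5/4$

Put
$$h=n^{-2/(4\beta+1)},\qquad B=h^\beta/\varepsilon,\qquad \eta=(\varepsilon/h)^{1/2}.$$
Then $B^2=\eta\sqrt\varepsilon=\varepsilon h^{-1/2}$, and the rate in Theorem 1.1(i) is $\varepsilon B^2$. Moreover,
$$\eta,\quad B/\eta,\quad \sqrt\varepsilon/B,\quad a/B\quad\text{are all }O(n^{-c})\text{ for some }c>0.\tag{4.1}$$
For $\eta$ this is the condition $\beta>5/4$. The next two ratios equal $h^{1/4}$. Finally, $a/B=\eta^{2\beta}$ if $\beta\le2$, while $a=\varepsilon$ if $\beta>2$.

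**Lemma 4.1.** *There are kernels $K_t$ on $[0,1]$, for $t\in[0,1]$, with the following properties.*

*(i) $K_t$ vanishes outside $[t-h,t+h]$, and its supremum norm and total variation are $O(1/h)$.*

*(ii) $\int K_tq=q(t)$ for every polynomial $q$ of degree at most $\ell$.*

*(iii) $K_t$ is constant on $[t-dh,t+dh]\cap[0,1]$ for a fixed $d>0$, and $\int K_t^2=2K_t(t)$.*

**Proof:** It suffices to treat $h=1$. The general case follows by rescaling to the subinterval of $[0,1]$ of length $h$ whose center is closest to $t$.

Let $P_t$ be the reproducing kernel at $t$ of the polynomials of degree at most $\ell$ in $L_2[0,1]$. Then $\int P_t^2=P_t(t)\ge1$. Take $d<1/4$, and replace $P_t$ by the constant $P_t(t)$ on $A=[t-d,t+d]\cap[0,1]$. This changes its moments by $O(d^2)$. Restore them by adding, outside $A$, a polynomial of degree at most $\ell$. This polynomial is $O(d^2)$, because the Gram matrix of the monomials on $[0,1]\setminus A$ is uniformly invertible. For small $d$, the squared norm of the result is still less than $2P_t(t)$.

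One of the intervals $[0,\frac14]$ and $[\frac34,1]$ is disjoint from $A$. On that interval, add a multiple of its Legendre polynomial of degree $\ell+1$. This preserves (ii), and a bounded multiple raises the squared norm to exactly $2P_t(t)$. □

Define
$$\tilde f_n(t)=\int K_t\,dF_n,\qquad T_n=\|\hat f_n-\tilde f_n\|_1 .$$
In the model of Section 3, write
$$\delta(t)=\varepsilon^{-1}\Bigl\{\int K_t\,dY-f(t)\Bigr\}=b(t)+Z(t),\qquad Z(t)=\varepsilon^{1/2}\int K_t\sqrt f\,dW.$$
The bias satisfies $|b(t)|\le CB$, and $EZ(t)^2\le C\eta^2$.

By (3.1) and integration by parts, $(1+\xi)\tilde f_n(t)-\int K_t\,dY=O_p(R/(nh))$ uniformly in $t$. Lemmas 3.1 and 2.1 therefore give $\varepsilon^{-1}T_n=\int_{\mathcal T}|D-\delta|+O_p(R^2\varepsilon)$. Combining this with Theorem 3.1 for the zero function and with (4.1), we get
$$\varepsilon^{-1}(T_n-L_n)=\int_{\mathcal T}\Xi(t)\,dt+o_p(B^2),\qquad \Xi=|D-\delta|-|D|.\tag{4.2}$$

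**Lemma 4.2.** $E\,\Xi(t)=O(B^2)$ *for $t\in\mathcal T$.*

**Proof:** The kernel $K_t$ is constant on $I_t$. Define $Z^\circ$ like $Z(t)$, but with $K_t$ replaced on $I_t$ by $K_t(t)f(t)/f$. Then
$$E\{Z(t)-Z^\circ\}^2\le CR^3\eta^4\varepsilon^2\le C\varepsilon^2.$$
The part of $Z^\circ$ that comes from $I_t$ is a multiple of $\zeta_t$. So $\zeta_t-Z^\circ$ is a centered normal variable independent of $D'(t)$. By Lemma 4.1(iii),
$$\operatorname{var}\{\zeta_t-Z(t)\}=\tau_t^2+\varepsilon f(t)\Bigl\{\int K_t^2-2K_t(t)\Bigr\}+O(\varepsilon)=\tau_t^2+O(\varepsilon).$$
The standard deviations of $\zeta_t-Z^\circ$ and $\zeta_t$ thus differ by $O(\varepsilon\sqrt R)$. It follows that
$$E|D(t)-\delta(t)|=E|D'(t)+\zeta_t-Z^\circ-b(t)|+O(\varepsilon)=\psi_t(b(t))+O(\varepsilon\sqrt R).$$
Now apply (2.3) and (4.1). □

**Lemma 4.3.** $\operatorname{var}\int_{\mathcal T}\Xi(t)\,dt=O(\eta^2\varepsilon)=O(B^4)$.

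**Proof:** Let $S_t=\operatorname{sign}D(t)$, so that $|ES_t|\preceq a$ by (2.3). We have
$$\Xi(t)=-S_tb(t)-S_tZ(t)+Q_t,\qquad 0\le Q_t\le2|\delta(t)|\,1_{\{|D(t)|\le|\delta(t)|\}}.$$
We bound the variances of the three integrals separately. The first is $O(B^2R\varepsilon)=o(\eta^2\varepsilon)$, by (2.4).

For the other two terms, the values at $s$ and $t$ are independent if $|s-t|>2h$. Call a remaining pair $(s,t)$ *close* if $|s-t|\le2R\varepsilon$, and *distant* otherwise. The close pairs have measure $O(R\varepsilon)$, and the distant pairs have measure $O(h)$. Note that $\eta^4h=\eta^2\varepsilon$.

For a fixed pair, write $Z(s)=A_s+U_s$ and $Z(t)=A_t+U_t$, where $U_s,U_t$ are the parts of the stochastic integrals over $I_s\cup I_t$. These parts have variance $O(R\eta^4)$. The vector $(A_s,A_t)$ is centered normal with variances $O(\eta^2)$, and it is independent of $(D(s),D(t),U_s,U_t)$.

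*The term $Q_t$.* Outside an event of negligible probability, $|\delta(s)|\le\bar A_s:=|b(s)|+|A_s|+\eta$, and likewise for $t$. So, up to a negligible term,
$$\operatorname{cov}(Q_s,Q_t)\le EQ_sQ_t\le4E\bigl[\bar A_s\bar A_t\,1_{\{|D(s)|\le\bar A_s\}}1_{\{|D(t)|\le\bar A_t\}}\bigr].$$
Condition on $(A_s,A_t)$, and recall from (2.3) that $D(s)$ and $D(t)$ have bounded densities. The right side is $O(\eta^3)$ for close pairs. For distant pairs, $D(s)$ and $D(t)$ are independent, and it is $O(\eta^4)$. The total contribution is $O(\eta^3R\varepsilon+\eta^4h)=O(\eta^2\varepsilon)$.

*The term $S_tZ(t)$.* Here
$$\operatorname{cov}(S_sZ(s),S_tZ(t))=E[A_sA_t]\,E[S_sS_t]+\operatorname{cov}(S_sU_s,S_tU_t).\tag{4.3}$$
For close pairs, apply Lemma 2.1(ii) with $r=|s-t|/(2\varepsilon)$. For distant pairs, use independence. In both cases
$$|ES_sS_t|\le C\eta^2+Ce^{-c|s-t|^3/\varepsilon^3}.$$
So the first term of (4.3) integrates to $O(\eta^2\varepsilon)$. The second term is $O(R\eta^4)$, which suffices for close pairs.

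For a distant pair, write $U_s=U_{ss}+U_{st}$ and $U_t=U_{ts}+U_{tt}$, where the second index names the interval of integration. By independence,
$$\operatorname{cov}(S_sU_s,S_tU_t)=E[S_sU_{ts}]\,E[S_tU_{st}]+E[S_sU_{ss}U_{ts}]\,ES_t+E[S_tU_{tt}U_{st}]\,ES_s .$$
The last two terms are $o(\eta^4)$. For the first, split $U_{ts}$ into its integrals over $I_s(1)$ and over the shells $I_s(r+1)\setminus I_s(r)$, $1\le r<R$. Each has standard deviation $O(\eta^2)$. The integral over the $r$th shell is centered and independent of $\operatorname{sign}D_r(s)$. Hence
$$|ES_sU_{ts}|\le C\eta^2\Bigl(1+\sum_{1\le r<R}P\{D_r(s)\ne D(s)\}^{1/2}\Bigr)=O(\eta^2),$$
and the same holds with $s$ and $t$ interchanged. The covariance is therefore $O(\eta^4)$. □

Equation (4.2) and Lemmas 4.2 and 4.3 give $T_n-L_n=O_p(\varepsilon B^2)$. This is the upper bound in Theorem 1.1(i).

### 4.2 The case $1<\beta\le5/4$

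Let $\rho$ be the maximum of $\varepsilon^{e_k}$ over even $k\ge2$, so that $\varepsilon\rho=n^{-\gamma}$. Since $e_2\le1/2$, we have $\rho\ge\sqrt\varepsilon$. We must estimate $L_n/\varepsilon$ with error $O_p(n^\kappa\rho)$.

*Step 1: a pilot estimator.* From the first half of the sample, form the piecewise linear projection estimator on $\lceil n^{1/(2\beta+1)}\rceil$ equal cells. By Bernstein's inequality, its supremum error is $O_p(Rn^{-\beta/(2\beta+1)})$. From a countable dense subset of $\mathcal F_\beta$, choose $v$ to minimize the supremum distance to this estimator, up to $1/n$. Since $\beta>1$, there is a $c_1>0$ such that, with probability tending to one,
$$\Delta=(f-v)/\varepsilon\quad\text{satisfies}\quad\|\Delta\|_\infty\le n^{-c_1}.$$
From now on, $\psi_t$ refers to model $(f,v)$. Theorem 3.1, (2.4), and Lemmas 2.1(i) and 2.3(ii) show that
$$L_n/\varepsilon=\Theta+O_p(n^\kappa\sqrt\varepsilon),\qquad\Theta=\int_{\mathcal T}\psi_t(0)\,dt.$$
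We condition on such a $v$ and estimate $\Theta$ from the second half of the sample.

*Step 2: expansion over scales.* Let $\Pi_l$ be the orthogonal projection onto the functions that are linear on each of $2^l\lceil1/\varepsilon\rceil$ equal cells. Put $\Delta_0=\Pi_0\Delta$, and $\Delta_l=(\Pi_l-\Pi_{l-1})\Delta$ for $l\ge1$. By (B3), $\|\Delta-\Pi_l\Delta\|_\infty\le Ca2^{-l\beta}$. Thus $x_t=\Delta_0(t)-\Delta(t)$ is $O(a)$, and $-x_t=\sum_{l=1}^R\Delta_l(t)+O(\varepsilon)$.

Fix $i_0$ with $a^{i_0}\le\varepsilon$, and put $\alpha_i(t)=\psi_t^{(i)}(x_t)/i!$. Taylor's formula at $x_t$ and (2.3) give
$$\Theta=\sum_{i<i_0}\ \sum_{l\in\{1,\dots,R\}^i}\int_{\mathcal T}\alpha_i(t)\prod_{r=1}^i\Delta_{l_r}(t)\,dt+O(\varepsilon).\tag{4.4}$$
The number of terms is at most a power of $R$. With $|l|=\sum_rl_r$, we keep the term with $i=0$ and the terms with
$$2^{|l|-\max_rl_r}\le\rho^2/\varepsilon.\tag{4.5}$$

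A discarded term has $i\ge2$. Let $k$ be the even number in $\{i,i+1\}$. By (2.3), $|\alpha_i(t)|\preceq a^{k-i}$. The failure of (4.5) implies $2^{|l|(k-1)/k}>\rho^2/\varepsilon$. So the absolute value of the term is
$$\preceq a^k2^{-\beta|l|}\le a^k(\varepsilon/\rho^2)^{\beta k/(k-1)}\le\rho.$$
The last inequality is equivalent to $\rho\ge\varepsilon^{e_k}$.

*Step 3: the coefficients are almost polynomials in $f-v$.* Let $q_{t,m}$, $m\ge0$, be the Wiener chaos kernels of $|D(t)|$ in model $(v,v)$. They are known once $v$ is given, and $\sum_mm!\,\|q_{t,m}\|_2^2\le C$.

The variable $D(t)-x_t-x$ in model $(f,v)$ is obtained from $D(t)$ in model $(v,v)$ by replacing $dW$ with $dW+(u_0-xu_1)\,ds$, where
$$u_1=(\varepsilon v)^{-1/2}1_{I_t},\qquad u_0=\{\Delta-\Delta_0(t)\}\,u_1.$$
By the Cameron–Martin formula, $\psi_t(x_t+x)=\sum_m\langle q_{t,m},(u_0-xu_1)^{\otimes m}\rangle$. Comparing coefficients of $x^i$, we find
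$$\alpha_i(t)=(-1)^i\sum_{j\ge0}\binom{i+j}i\langle q_{t,i+j},\,u_1^{\otimes i}\otimes u_0^{\otimes j}\rangle .$$
We have $\|u_1\|_2\le C\sqrt R$ and $\|u_0\|_2\le C\sqrt R\,n^{-c_1}$. So the terms with $j\ge j_0$ contribute $O(\varepsilon)$, for some fixed $j_0$.

Moreover, $u_0$ is the image of $(f-v)1_{I_t}$ under a known linear operator on $L_2$ of norm $O(\sqrt{nR})$. Hence
$$\alpha_i(t)=\sum_{j<j_0}\langle H_{t,i,j},(f-v)^{\otimes j}\rangle+O(\varepsilon),$$
where $H_{t,i,j}$ is known, vanishes outside $I_t^j$, and satisfies $\|H_{t,i,j}\|_2^2\preceq n^j$. Similarly, $\Delta_l(t)=\langle K_{t,l},f-v\rangle$, where $K_{t,l}$ is supported within $2^{1-l}\varepsilon$ of $t$ and $\|K_{t,l}\|_2^2\le Cn2^l$.

*Step 4: unbiased estimation.* For each retained $l$ and each $j<j_0$, it remains to estimate $\langle H,(f-v)^{\otimes d}\rangle$, where $d=i+j$ and
$$H=\int_{\mathcal T}K_{t,l_1}\otimes\dots\otimes K_{t,l_i}\otimes H_{t,i,j}\,dt .$$
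If $d=0$, this number is known. Otherwise, integrate $H$ against $\bigotimes_{r=1}^d(\delta_{X_{m_r}}-v)$, where $\delta_x$ is a point mass, and average over all $d$-tuples of distinct observations from the second half. This $U$-statistic is unbiased. By Hoeffding's decomposition, its variance is at most
$$C\sum_{\emptyset\ne\mathcal S\subset\{1,\dots,d\}}n^{-|\mathcal S|}\|H_{\mathcal S}\|_2^2,$$
where $H_{\mathcal S}$ is $H$ integrated against $f-v$ in the variables outside $\mathcal S$.

Write $H_{\mathcal S}=\int_{\mathcal T}H_{\mathcal S,t}\,dt$, and put $l_r=0$ for $r>i$. Since $\Delta_l(t)=O(1)$ and $\|(f-v)1_{I_t}\|_2^2\preceq1/n$, we have
$$\|H_{\mathcal S,t}\|_2^2\preceq n^{|\mathcal S|}\,2^{\sum_{\mathcal S}l_r}.$$
The supports of $H_{\mathcal S,s}$ and $H_{\mathcal S,t}$ are disjoint unless $|s-t|\le CR\varepsilon2^{-\max_{\mathcal S}l_r}$. Therefore, by (4.5),
$$n^{-|\mathcal S|}\|H_{\mathcal S}\|_2^2\preceq\varepsilon\,2^{\sum_{\mathcal S}l_r-\max_{\mathcal S}l_r}\le\rho^2 .$$

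Let $T_n$ be $\varepsilon$ times the sum of all these estimators. Then $T_n-L_n=O_p(n^\kappa\varepsilon\rho)$ for every $\kappa>0$. This is the upper bound in Theorem 1.1(ii). □

## 5 Lower bounds

All three constructions have the form
$$f_\omega=g+\sum_j\omega_jg_j .$$
Here $g$ is a known positive density, and the $g_j$ are supported on disjoint intervals and have integral zero. Put $\lambda_j^2=n\int g_j^2/g$. Under $P_\nu$, $\nu=0,1$, the $\omega_j$ are independent with law $\pi_\nu$, and the sample is then drawn from $f_\omega$.

**Lemma 5.1.** *Suppose that $\pi_0$ and $\pi_1$ are supported in $[-1,1]$ and have the same moments of orders less than $k$. Suppose also that $\pi_0\{0\}>0$ and that all $\lambda_j\le1$. Then the squared total variation distance between the two laws of the sample is at most*
$$\frac8{\pi_0\{0\}}\sum_j\lambda_j^{2k}.$$
*The same bound holds for the two mixtures of $\bigotimes_j\mathcal N(\lambda_j\omega_j,1)$.*

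**Proof:** We bound the squared Hellinger distance $\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. It dominates the squared total variation distance and is subadditive over products.

The numbers $n_j$ of observations in the intervals have a joint law that does not depend on $\omega$. Given these numbers, the intervals are independent. Let $m_j$ be the mass of the $j$th interval under $g$. On that interval, the likelihood ratio with respect to $g$ is $\sum_i\omega_j^iE_i$, where $E_i$ is the $i$th elementary symmetric polynomial in the observed values of $g_j/g$. Under $g$, the $E_i$ are orthogonal, with second moments $\binom{n_j}i\{\lambda_j^2/(nm_j)\}^i$. Averaged over $n_j$, these moments are at most $\lambda_j^{2i}/i!$.

The likelihood ratio mixed over $\pi_0$ is at least $\pi_0\{0\}$. So the interval contributes at most
$$\frac4{\pi_0\{0\}}\sum_{i\ge k}\frac{\lambda_j^{2i}}{i!}\le\frac{8\lambda_j^{2k}}{\pi_0\{0\}}.$$
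In the Gaussian case, use the Hermite expansion of the likelihood ratio in the same way. □

The fluctuations of $L_n$ may be larger than the gap we want to establish. We therefore subtract the statistic $L_n^g=\|\hat f_n-g\|_1$.

**Lemma 5.2.** *Suppose that all $f_\omega$ lie in $\mathcal F_\beta$, and that the two laws of the sample are at total variation distance at most $1/2$. Suppose there are numbers $y_n$ such that, with probability tending to one, $L_n-L_n^g\le y_n-r_n$ under one of $P_0,P_1$ and $L_n-L_n^g\ge y_n+r_n$ under the other. Then $r_n$ is a lower bound.*

**Proof:** Decide between $P_0$ and $P_1$ by the sign of $T_n-L_n^g-y_n$. The two error probabilities add up to at least $1/2$. Outside events of probability $o(1)$, an error implies $|T_n-L_n|\ge r_n$. □

### 5.1 The case $\beta>1$

Let $\varphi$ be a nonzero smooth function supported in $(0,1)$, with $\int\varphi=0$. Given an even $k$ and a small constant $c_0>0$, put
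$$g(t)=\tfrac32-t,\qquad h^{-1}=\bigl\lceil c_0^{-1}n^{k/\{k(2\beta+1)-1\}}\bigr\rceil,\qquad g_j(t)=h^\beta\varphi(t/h-j),\quad0\le j<1/h.$$
After multiplying $\varphi$ by a small constant, we have $\|\varphi\|_\infty\le1$ and $f_\omega\in\mathcal F_\beta$ whenever all $|\omega_j|\le1$. With $B=h^\beta/\varepsilon$,
$$\lambda_j\le CB(h/\varepsilon)^{1/2},\qquad\lambda_j^{2k}\le Cc_0h,\tag{5.1}$$
where $C$ does not depend on $c_0$. For fixed $c_0$ we have $B^k\asymp\varepsilon^{e_k}$. By Lemma 5.1, the priors below satisfy the total variation condition of Lemma 5.2 once $c_0$ is small.

**Proof of the lower bound in Theorem 1.1(i):** Take $k=2$. Let $\pi_0$ be the point mass at zero, and let $\pi_1$ be uniform on $\{-1,1\}$. Under $P_0$ we have $L_n^g=L_n$.

For $\omega\in\{-1,1\}^{1/h}$, put $b=(g-f_\omega)/\varepsilon$. Apply Theorem 3.1 with $f=f_\omega$, both to $b$ and to the zero function. By (4.1),
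$$\varepsilon^{-1}(L_n^g-L_n)=\int_{\mathcal T}\{\psi_t(b(t))-\psi_t(0)\}\,dt+o_p(B^2).$$
By (2.3) and $p(0)>0$, the integral is at least $c\int_{\mathcal T}b^2-o(B^2)\ge c'B^2$. Lemma 5.2 now shows that $\varepsilon B^2\asymp n^{-\gamma_2(\beta)}$ is a lower bound. □

**Proof of the lower bound in Theorem 1.1(ii):** The conditions $2k(\beta-1)<1$, $e_k<1/2$ and $k/\{k(2\beta+1)-1\}>1/3$ are equivalent. If they fail, then $\gamma_k\ge1/2\ge\gamma_2$, and the assertion for $k$ follows from the one for $2$. So we may assume that they hold, or that $(k,\beta)=(2,5/4)$. In either case, for large $n$,
$$(h/\varepsilon)^{1/2}R^{(k-2)/2}\le\sqrt{c_0},\qquad B\le a,\qquad\sqrt\varepsilon=O(B^k).\tag{5.2}$$

Let $\pi_0$ give mass $2^{1-k}\binom ki$ to $i/k$ for even $i\in\{0,\dots,k\}$, and let $\pi_1$ do the same for odd $i$. By the mean value theorem for finite differences, every smooth $\chi$ satisfies
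$$\int\chi\,d(\pi_0-\pi_1)=2^{1-k}k^{-k}\chi^{(k)}(y)\quad\text{for some }y\in[0,1].\tag{5.3}$$
In particular, the moments of orders less than $k$ agree.

We work in model $(f_\omega,g)$, in which $\omega$ affects only the drift. Put $b_\omega=(f_\omega-g)/\varepsilon$ and $D^g(t)=D(t)+b_\omega(t)$. As a functional of $Y$, the variable $D^g(t)$ does not involve $\omega$. Theorem 3.1 and Lemma 2.3(ii) give, uniformly in $\omega$,
$$\varepsilon^{-1}(L_n-L_n^g)=\int_{\mathcal T}\Phi_t(\omega)\,dt+o_p(\sqrt\varepsilon),\qquad \Phi_t(\omega)=E_\omega\{|D^g(t)-b_\omega(t)|-|D^g(t)|\}.$$
The function $\Phi_t$ is bounded by $B$, and it depends only on those $\omega_j$ whose cells meet $I_t$. So under $P_\nu$ the integral is within $O_p(B\sqrt{R\varepsilon})=o_p(\sqrt\varepsilon)$ of its mean, which we call $\bar\Phi_\nu$. By (5.2) and Lemma 5.2, it suffices to show that $|\bar\Phi_0-\bar\Phi_1|\ge cB^k$.

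Fix $t$ in cell $j$. There are $O(R\varepsilon/h)$ other cells that meet $I_t$. Their coefficients $\omega_{j'}$ shift independent standard normal coordinates of $W$ by $\lambda_{j'}\omega_{j'}$. By the Gaussian part of Lemma 5.1 and by (5.1), changing their prior from $\pi_1$ to $\pi_0$ changes the mean of $\Phi_t$ by $O(B\sqrt{R\varepsilon})=o(B^k)$. We therefore need only compare the two priors for $\omega_j$, with the other coefficients fixed.

Write $\omega_j=y$ and $b_t=g_j(t)/\varepsilon$, and put
$$\Psi(y,x)=E_\omega\{|D^g(t)-x|-|D^g(t)|\},\qquad\chi(y)=\Psi(y,yb_t)=\Phi_t(\omega).$$
The parameter $y$ acts as a Cameron–Martin shift in a direction of norm $\lambda_j$. In $\partial_x\Psi=-E_\omega\operatorname{sign}\{D^g(t)-x\}$, the parameter $x$ also acts as a shift, in a direction of norm $O(\sqrt R)$, by Lemma 2.3(i). Differentiating the Gaussian likelihood ratio gives
$$|\partial_y^i\Psi|\le C\lambda_j^i|x|,\qquad|\partial_y^i\partial_x^l\Psi|\le C\lambda_j^iR^{(l-1)/2}\quad(l\ge1).$$
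By (5.1) and (5.2), the terms of $\chi^{(k)}$ that contain a derivative in the first argument of $\Psi$ add up to $O(\sqrt{c_0}\,B^k)$. The remaining term is $b_t^k\psi_t^{(k)}(0)$. Hence, by (2.3),
$$\chi^{(k)}(y)=b_t^k\{2c_t^{1-k}p^{(k-2)}(0)+o(1)\}+O(\sqrt{c_0}\,B^k).$$

Here $c_t$ is bounded away from zero and infinity. Since $k$ is even, $b_t^k\ge0$, and $\int_{\mathcal T}b_t^k\,dt\sim B^k\int\varphi^k$. For small $c_0$, (5.3) therefore gives $|\bar\Phi_0-\bar\Phi_1|\ge cB^k$. □

### 5.2 The case $\beta<1$

Now the density can fall by an amount of order $\varepsilon$ over a distance much shorter than $\varepsilon$. The shape of such a step affects the loss, while the data carry very little information about it.

**Proof of Theorem 1.1(iii):** Fix $0<\kappa<(1-\beta)/6$, and put
$$w=n^{-\kappa},\qquad J=\lfloor w^2/\varepsilon\rfloor,\qquad t_j=\tfrac12+j\varepsilon/w\quad(|j|\le J).$$
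Let $\Gamma$ be smooth, odd and nondecreasing, with $\Gamma=1$ on $[1,\infty)$. Then $\varphi(x)=\Gamma(2x)-\Gamma(x)$ is odd, nonzero and supported in $[-1,1]$. Define
$$g(t)=\tfrac32-t-\varepsilon\sum_{|j|\le J}\Gamma\Bigl(\frac{2(t-t_j)}{\varepsilon w}\Bigr),\qquad g_j(t)=\varepsilon\varphi\Bigl(\frac{t-t_j}{\varepsilon w}\Bigr),$$
and let $\omega_j\in[0,1]$.

By symmetry, $\int f_\omega=1$. The $j$th step of $f_\omega$ has the monotone profile $(1-\omega_j)\Gamma(2x)+\omega_j\Gamma(x)$, so (B2) holds. The steps have total height $O(w^2)$, so (B1) holds for large $n$. Over an interval of length $d$, their sum changes by at most
$$C\varepsilon\min\{1,d/(\varepsilon w)\}+Cwd\le C(\varepsilon^{1-\beta}w^{-\beta}+w)\,d^\beta .$$
The coefficient of $d^\beta$ tends to zero. Hence $f_\omega\in\mathcal F_\beta$ for large $n$.

We have
$$L_n-L_n^g=\varepsilon^2w\sum_j\Xi_j,\qquad\Xi_j=\int_{-1}^1\{|Z_j(x)-\omega_j\varphi(x)|-|Z_j(x)|\}\,dx,$$
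where $Z_j(x)=\varepsilon^{-1}(\hat f_n-g)(t_j+\varepsilon wx)$. The $\Xi_j$ are uniformly bounded.

To find their limits, take any sequence of vectors $\omega$ and any sequences of indices $j\ne j'$. Near the points $t_j$, the density $f_\omega$ tends uniformly to one. By the Hungarian embedding,
$$u\mapsto\varepsilon^{-2}\{F_n(t_j+\varepsilon u)-F_n(t_j)-\varepsilon ug(t_j)\}$$
converges in distribution, uniformly on compacta, to $W(u)-u^2/2-|u|$. The processes for $j$ and $j'$ converge jointly to independent copies, because $|t_j-t_{j'}|/\varepsilon\to\infty$.

The majorants can be localized by Theorem 2.1 of GHL. That theorem states that the last maximizer of $F_n(s)-f(s_0)s$ is farther than $r\varepsilon$ from $s_0$ with probability at most $2e^{-cr^3}$. The constant in its proof involves only $f(0)$, $f(1)$ and $\inf|f'|$, so it is uniform here. As in Lemma 2.1(ii), it follows that the rescaled majorants also converge uniformly on compacta.

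By the law of the iterated logarithm, the limiting majorant almost surely does not touch the process at zero, so it is differentiable there. The slopes at points tending to zero therefore converge to $\Lambda_1$. Thus $Z_j(x)$ converges in distribution to $\Lambda_1+\Gamma(2x)$, uniformly on $[-1,1]$, with independent limits for $j$ and $j'$.

Since the sequences were arbitrary, we have, uniformly in $\omega$ and $j\ne j'$,
$$E_\omega\Xi_j=\chi(\omega_j)+o(1),\qquad\operatorname{cov}_\omega(\Xi_j,\Xi_{j'})=o(1),$$
where
$$\chi(y)=\int_{-1}^1E\{|\Lambda_1+\Gamma(2x)-y\varphi(x)|-|\Lambda_1+\Gamma(2x)|\}\,dx.$$
Since $J\to\infty$, Chebyshev's inequality shows that for any fixed priors on $[0,1]$,
$$L_n-L_n^g=\varepsilon^2w(2J+1)\Bigl\{\int\chi\,d\pi_\nu+o_p(1)\Bigr\}\quad\text{under }P_\nu.\tag{5.4}$$

It remains to choose the priors. Let $p_1$ be the density of $\Lambda_1$. Then
$$\chi''(y)=2\int_{-1}^1\varphi(x)^2\,p_1\bigl(y\varphi(x)-\Gamma(2x)\bigr)\,dx.$$
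By Lemma 2.2, this function is entire. Its integral over the real line is $2\int|\varphi|$, which is finite and positive. So $\chi$ is not a polynomial on $[0,1]$.

Fix an integer $k\ge1/(3\kappa)$. The functions $1,y,\dots,y^{k-1},\chi$ are linearly independent on $[0,1]$. Hence some finitely supported signed measure annihilates the first $k$ of them but not $\chi$. Normalize its positive and negative parts, and mix each in equal proportions with the point mass at zero. This gives priors with the same moments of orders less than $k$, with $\pi_0\{0\}\ge\frac12$, and with $\int\chi\,d\pi_0\ne\int\chi\,d\pi_1$.

Finally, $\lambda_j^2\le Cn\varepsilon^3w=Cw$, so $\sum_j\lambda_j^{2k}\le Cw^{k+2}/\varepsilon\to0$. By (5.4) and Lemmas 5.1 and 5.2,
$$\varepsilon^2w(2J+1)\asymp n^{-1/3-3\kappa}$$
is a lower bound. Since $\kappa$ can be arbitrarily small, this proves (iii). □

**Proof of Corollary 1.1:** The first assertion follows from Theorem 1.1, the equality $\gamma_2(5/4)=1/2$, and the inclusion $\mathcal F_{5/4}\subset\mathcal F_\beta$ for $\beta\le5/4$. The value of $\gamma^*$ for $\beta<1$ follows from (iii) and Birgé's bound.

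Let $\beta>1$. As a function of a real variable $k\ge1$, $e_k$ has a derivative with the sign of
$$(\beta-1)\{(2\beta+1)k^2-2k\}-1,\tag{5.5}$$
and this expression increases in $k$. So $k=2$ minimizes $e_k$ over even $k$ exactly when $e_2\le e_4$. That is equivalent to $16\beta^2-14\beta-3\ge0$, or $\beta\ge(7+\sqrt{97})/16$.

For each even $k$, (5.5) vanishes at some $\beta_k\in(1,5/4)$. In a neighborhood of $\beta_k$, this $k$ is the unique even minimizer. If $p^{(k-2)}(0)\ne0$, then $\gamma^*=\gamma_k$ on that neighborhood.

Finally, $e_k>1/3$ for all $k$, so $\gamma^*(\beta)\ge4/9$ for $\beta>1$. As $\beta\downarrow1$, we have $e_k\to k/(3k-1)$. Letting $k\to\infty$ through values with $p^{(k-2)}(0)\ne0$ shows that the limit of $\gamma^*$ is $4/9$. □

**Remark.** Zhang and Zhou (2026) prove that $-(\log p)''$ is bounded below by a positive constant. In particular $p''(0)<0$, so $k=4$ is allowed in Theorem 1.1(ii). With their result, $\gamma^*=\gamma_4$ for $(17+\sqrt{1009})/48\le\beta\le(7+\sqrt{97})/16$, and the optimal exponent is known for all $\beta\ge1.016$.
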